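\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\begin{document}

\title{Scanning with Several Receivers: Selecting Bandwidths without Linearizing the Detection Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-step bandwidth game between a Scanner and an Invader when the Scanner has $m$ receivers. Garnaev, Trappe and Kung solved this game for one receiver, with a linearized detection probability in the second step. For several receivers the first step is Ruckle's ambush game. We prove that its value is given by a covering linear program in three situations: when the barriers leave room for one longest barrier per distinct length; when their total length is at most $10^{-3}$, whatever their number and sizes; and when there are two barriers, both shorter than $1/2$. For the second step we keep the true detection probability, assuming linear costs and rewards and total barrier length at most one. We give an explicit approximate equilibrium, and we bound the distance from it of the Invader's width and the Scanner's mean width in approximate mixed equilibria. If the solution is interior and the bandwidths scale as $1/m$, the error is exponentially small in $m$. The Scanner achieves this by giving its receivers slightly different widths.
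\end{abstract}

\section{Introduction}

Cognitive radios let secondary users occupy idle licensed spectrum, and the same equipment lets an unauthorized user (Invader) occupy it without permission \cite{Liu}. A monitoring agent (Scanner) can observe only a part of the spectrum at a time. Both rivals must therefore decide how much bandwidth to use and where to put it.

Garnaev, Trappe and Kung \cite{GTK} modeled these decisions as a two-step game. For one scanned band of width $x$ and an invaded band of width $y$, they found the detection probability, which is a step function. They then replaced it by $x+y$ and found the equilibrium widths of the resulting game. Garnaev and Trappe \cite{GT} added uncertainty about the Invader's equipment, again with one band and the linearized probability. The non-linearized game is left open in both papers, and multi-scanner systems are left open in \cite{GTK}.

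With several receivers, the placement problem is already difficult. By the reduction of Baston and Kikuta \cite{BK}, it is Ruckle's ambush game \cite{Ruckle}, in which barriers of given lengths are laid on $[0,1]$ to catch a hidden point. For two barriers, Baston and Bostock \cite{BB} and Lee \cite{Lee} treated the cases where the longer one has length at least $1/2$ and at least $1/3$. Further families and discrete versions appear in \cite{G97,ZZF}. Woodward \cite{W} reduced the general game to a finite one. We know of no earlier formula for the value that applies to any number of barriers with unrelated lengths.

This paper treats both extensions together. For the first step we determine the value for any number of receivers under either of two bounds on the total length, and for two receivers of all widths. We use this value to show that suitably unequal widths make the steps of the detection probability very small. This leads to an explicit solution of the non-linearized second step, up to a proved error. For an interior solution with many narrow receivers the error decays exponentially, and the equilibrium of \cite{GTK} is recovered in the limit.

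Section~\ref{sec:form} defines the game. Section~\ref{sec:first} deals with the first step and Section~\ref{sec:second} with the second. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:disc} discusses what remains open. The proofs are collected in Section~\ref{sec:app}.

\section{\label{sec:form}Formulation of the Two-Step Game with Several Receivers}

The protected band is $[0,1]$. The Invader is detected exactly when his band meets the band of at least one of the $m$ receivers.

\subsection{The Problem in the First Step}

The widths $x=(x_1,\dots,x_m)$ and $y$ are fixed numbers in $(0,1)$. The Scanner selects bands $[t_i,t_i+x_i]\subseteq[0,1]$ and the Invader selects $[t_I,t_I+y]\subseteq[0,1]$. The Scanner maximizes the detection probability and the Invader minimizes it. Let $P(x,y)$ be the value in mixed strategies.

Receiver $i$ succeeds if and only if $t_I\in[t_i-y,t_i+x_i]$. The part of any interval of length $x_i+y$ that lies in $[0,1-y]$ is contained in an interval of this form. So, as in \cite{BK}, we may rescale. The Invader then picks a point of $[0,1]$, and the Scanner tries to cover it with closed intervals of lengths
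$$\alpha_i=(x_i+y)/(1-y).$$
Put $s=\sum_i\alpha_i$ and $A=\max_i\alpha_i$, and let $n$ be the number of distinct widths.

The payoff is upper semicontinuous on the compact set of placements. By Fan's minimax theorem \cite{Fan}, the Scanner has an optimal strategy and
\begin{equation}\label{minimax}
P=\inf\nolimits_\nu f(\nu).
\end{equation}
Here $\nu$ runs over the finitely supported probability measures on $[0,1]$, and $f(\nu)$ is the largest mass covered by a placement. In particular, $P$ is nondecreasing and upper semicontinuous in the widths.

\subsection{The Problem in the Second Step}

The Scanner chooses $x\in[a,b]^m$ and the Invader chooses $y\in[a,c]$, where $0<a<\min\{b,c\}$. We assume that $s$ never exceeds one, that is,
\begin{equation}\label{standing}
mB\le1,\qquad B=(b+c)/(1-c).
\end{equation}
With fine $F\ge0$ and rates $U,V,C_I,C_S>0$ for reward, damage, intrusion cost and scanning cost, the payoffs are
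\begin{align*}
v_I(x,y)&=(1-P)Uy-FP-C_Iy,\\
v_S(x,y)&=FP-(1-P)Vy-C_S\textstyle\sum_ix_i,
\end{align*}
where $P=P(x,y)$. As in \cite{GTK}, the Invader's reward depends on his bandwidth with probability $q\in(0,1]$, and otherwise he uses the width $a$. So the Scanner maximizes
$$v^E_S(x,y)=qv_S(x,y)+(1-q)v_S(x,a).$$
The case $q=1$ is that of a known type. A pair of possibly mixed strategies is an \emph{$\varepsilon$-equilibrium} if neither player can gain more than $\varepsilon$ by deviating.

\section{\label{sec:first}Saddle points for the first step}

Call $k\in\mathbb{Z}_{\ge0}^m$ a \emph{pattern} if $k\cdot\alpha\ge1$. Thus a pattern says how many copies of each interval suffice to cover $[0,1]$. Define
\begin{equation}\label{LP}
\begin{split}
\rho&=\max\Big\{\sum_k\lambda_k:\ \lambda\ge0,\ \sum_k\lambda_kk_i\le1\ \ \forall i\Big\}\\
&=\min\Big\{\sum_iw_i:\ w\ge0,\ k\cdot w\ge1\ \ \forall k\Big\},
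\end{split}
\end{equation}
where $k$ runs over the patterns. Only the finitely many minimal patterns matter, and the equality is linear programming duality. This is the covering version of the pattern program of Gilmore and Gomory \cite{GG}. It takes no account of positions, so the difficulty is to attain it with receivers that never overlap.

\begin{Theorem}\label{th1}
For all widths, $P\le\rho\le s$. The first step has a saddle point with value $P=\rho$ in each of the following cases:

(a) $s+nA\le1$;

(b) $s\le10^{-3}$;

(c) $m=2$ and $A<1/2$;

(d) $n=1$ and $s\le1$, in which case $\rho=m/\lceil1/A\rceil$.
\end{Theorem}

Case (d) is elementary, and for $m=1$ it gives the value in Theorem~1 of \cite{GTK}. For a fixed number of kinds of narrow receivers, (a) covers almost the whole range $s<1$. Case (b) restricts neither the number of receivers nor the ratios of their widths. The proof constructs the Invader's optimal strategy in all cases, and the Scanner's in (a), (b) and (d).

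The next theorem shows that some hypothesis is needed.

\begin{Theorem}\label{th2}
Let $m\ge2$, let $\alpha_1=\dots=\alpha_{m-1}=A\ge\alpha_m$, and let $1/m\le A<1/(m-1)$. Then
$$P=\frac{m-1}{m}+\frac1{mj},\qquad j=\left\lceil\frac{1-(m-1)A}{\alpha_m}\right\rceil.$$
\end{Theorem}

Take $A=1/m$ and $\alpha_m=1/N$, where $N$ is large and not divisible by $m$. The patterns that use a single receiver give $\rho=s$, while $P<s$ and $s+A=1+1/N$. So the coefficient $n$ in (a) cannot be replaced by a constant below one. Taking $m=2$ shows that the constant in (b) cannot exceed $1/2$.

Since $P=1$ for $A\ge1$, Theorems~\ref{th1}(c) and~\ref{th2} give the value for two receivers of all widths. For $A\ge1/3$ these values belong to \cite{BB,Lee}. We have not been able to consult the full texts of \cite{BB,Lee,G97,ZZF,W}. Other special cases, Theorem~\ref{th2} and the bound $P\le\rho$ may appear there, and we claim no priority for them.

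\section{\label{sec:second}Equilibrium widths for the second step}

We first show that the Scanner can make $P$ nearly smooth. We then solve the smooth game and transfer its solution to the game with the true $P$.

\subsection{Detuned receivers}

Write $\bar x=\sum_ix_i/m$. By Theorem~\ref{th1}, $P(x,y)\le S(\bar x,y)$, where
$$S(\xi,y)=m(\xi+y)/(1-y).$$
For a mean width $\xi\in(a,b)$ put $\Delta=\min\{\xi-a,b-\xi\}$ and $h=\lceil(b+c)/(2\Delta)\rceil$. Let $J(\xi)$ be the largest positive integer $J$ with
\begin{equation}\label{J}
2h+4J\le m,\qquad (m+2J+3)B\le1.
\end{equation}
Put $J(\xi)=0$ if there is no such integer, or if $\xi\in\{a,b\}$.

We define a vector $x(\xi)\in[a,b]^m$ with mean $\xi$. If $J(\xi)=0$, all its entries equal $\xi$. Otherwise it has $h$ pairs of entries $\xi\pm\Delta$ (level $0$) and two pairs $\xi\pm2^{-j}\Delta$ at each level $j=1,\dots,J(\xi)$. Its remaining entries equal $\xi$.

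\begin{Theorem}\label{th3}
Under (\ref{standing}), for all $\xi\in[a,b]$ and $y\in[a,c]$,
$$0\le S(\xi,y)-P(x(\xi),y)\le\eta(\xi):=mB^2\,2^{-J(\xi)}.$$
\end{Theorem}

The vector $x(\xi)$ does not depend on $y$, and it costs the same as $m$ equal widths $\xi$. Note also that $\eta(\xi)\le2^{-J(\xi)}/m$.

\subsection{Best response strategies in the smooth game}

The \emph{smooth game} is the second step with $S(\bar x,y)$ in place of $P$. Its payoffs depend on $x$ only through $\xi=\bar x$. Put
\begin{gather*}
T=\frac{(m+1)U-C_I}{m(F+U)},\quad
\kappa=\frac1q\left(\frac{V+C_S}{F+V}-\frac{1-q}{1-a}\right),\\
\Phi(\xi,y)=\frac{1+\xi}{1-y}-\kappa\xi-Ty.
\end{gather*}

\begin{Theorem}\label{th4}
The equilibria of the smooth game are the saddle points of $\Phi$, which the Scanner maximizes. The Scanner's best response is $a$ if $\kappa(1-y)>1$, is $b$ if $\kappa(1-y)<1$, and is arbitrary otherwise. For $T>0$ the Invader's best response $\BR_I(\xi)$ is the point of $[a,c]$ nearest to
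$$L(\xi)=1-\sqrt{(1+\xi)/T},$$
and for $T\le0$ it is $a$. The first applicable row of Table~\ref{tab} gives a saddle point $(\xi_*,y_*)$. In case $i_3$ we have $a<\xi_*<b$ and $a<y_*<c$.
\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Case&Condition&$\xi_*$&$y_*$\\\hline
$i_1$&$\kappa(1-\BR_I(b))\le1$&$b$&$\BR_I(b)$\\\hline
$i_2$&$\kappa(1-\BR_I(a))\ge1$&$a$&$\BR_I(a)$\\\hline
$i_3$&otherwise&$T/\kappa^2-1$&$1-1/\kappa$\\\hline
\end{tabular}
\caption{\label{tab}The Scanner's mean width and the Invader's width.}
\end{table}

\subsection{Equilibrium: the true detection probability}

One cannot in general expect an exact pure equilibrium. Suppose that $2mB\le1$ and $U>2C_I$. Then $P=\rho\le1/2$ by Theorem~\ref{th1}(a). A small increase of $y$ creates no new pattern, so it leaves $P$ unchanged and raises $v_I$. Hence no pure pair with $y<c$ is an equilibrium.

Put $M=F+c\max\{U,V\}$. In cases $i_1$ and $i_2$ let
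$$\psi(\xi)=\left|\frac1{1-y_*}-\kappa\right|\,|\xi-\xi_*|.$$
In case $i_3$ let
$$\psi(\xi)=\frac\theta2(\xi-\xi_*)^2,\quad
\theta=\min\left\{\frac1{16},\frac{y_*-a}{b-a},\frac{c-y_*}{b-a}\right\}.$$

\begin{Theorem}\label{th5}
Under (\ref{standing}), the second step with the true detection probability has the following properties.

(a) The pure pair $(x(\xi_*),y_*)$ is an $M\eta(\xi_*)$-equilibrium.

(b) For every $\varepsilon>0$ there is a finitely supported $\varepsilon$-equilibrium.

(c) Every mixed $\varepsilon$-equilibrium, with $\xi=\E\bar x$, satisfies
\begin{equation}\label{loc}
\E(y-y_*)^2+\psi(\xi)\le\frac{3(\varepsilon+M\hat\eta)}{qm\min\{U,V\}}.
\end{equation}
Here $\hat\eta=\eta(\xi_*)$ if $U\ge V$, and $\hat\eta=\max\{\eta(\xi_*),\eta(\xi)\}$ otherwise.
\end{Theorem}

Thus (\ref{loc}) always controls the Invader's width. It also controls the Scanner's mean width, unless the condition of case $i_1$ or $i_2$ holds with equality.

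\subsection{Equilibrium: many receivers}

Fix $F$, $C_S$ and $q$, and let
\begin{equation}\label{scale}
\begin{split}
(a,b,c)&=(a_0,b_0,c_0)/m,\qquad b_0+c_0<1,\\
(U,V,C_I)&=m(U_0,V_0,C_{I0}).
\end{split}
\end{equation}
The interior equilibrium of the linearized game (case $i_7$ in Theorems~3 and~4 of \cite{GTK}), for the parameters with index $0$, is the pair $(X_0,R_0)$ given by
\begin{align*}
R_0&=(C_S-F-(1-q)V_0a_0)/(qV_0),\\
X_0&=(U_0-F-C_{I0})/U_0-2R_0.
\end{align*}

\begin{Theorem}\label{th6}
Assume (\ref{scale}), $a_0<X_0<b_0$ and $a_0<R_0<c_0$. Then $(m\xi_*,my_*)=(X_0,R_0)+O(1/m)$. There are constants $C,\gamma>0$ such that for all large $m$, in the game with the true detection probability, $(x(\xi_*),y_*)$ is a $2^{-\gamma m}$-equilibrium and every mixed $\varepsilon$-equilibrium satisfies
$$\E(my-my_*)^2+\Big(\E\sum_ix_i-m\xi_*\Big)^2\le C(\varepsilon+2^{-\gamma m}).$$
\end{Theorem}

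\section{\label{sec:num}Numerical illustrations}

For the first step take $y=0.1$ and $x=(0.17,0.06)$, so that $A=0.3$. The minimal patterns are $(4,0)$, $(3,1)$, $(2,3)$, $(1,4)$ and $(0,6)$. The weights $\lambda_{(3,1)}=3/11$, $\lambda_{(1,4)}=2/11$ and the vector $w=(3/11,2/11)$ are feasible in (\ref{LP}), so $P=5/11$. The same total width gives only $2/5$ when split equally, and $1/3$ in a single receiver.

For the second step take the data of \cite{GTK}: $U_0=V_0=1$, $a_0=0.01$, $b_0=c_0=0.3$, $C_S=0.4$, $C_{I0}=0.1$ and $q=1$. Let $m=100$ and $F=0.15$. Case $i_3$ holds, with $\xi_*\approx0.002478$ and $y_*\approx0.002490$. We get $h=6$, $J(\xi_*)=22$ and $M=0.45$. So at $(x(\xi_*),y_*)$ neither player can gain more than $4\cdot10^{-10}$.

With equal widths $\xi_*$ the detection probability would be $100/201$, against $S(\xi_*,y_*)=100/200.8$. The Scanner could then gain about $2\cdot10^{-4}$ by detuning.

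\section{\label{sec:disc}Discussion}

Under the conditions of Theorem~\ref{th1}, the best placement of several receivers is governed by the program (\ref{LP}). Unequal widths are useful because they allow patterns that fit the protected band almost exactly. The accuracy in Theorem~\ref{th6} does require widths that can be set with exponentially fine precision.

Several questions remain. The best constant in Theorem~\ref{th1}(b) lies between $10^{-3}$ and $1/2$. We do not know whether $s+A\le1$ always implies $P=\rho$, which would make that constant $1/2$. In the second step we have not decided when an exact mixed equilibrium exists. For few receivers, and in the boundary cases $i_1$ and $i_2$, our bound on the gain from deviating is only $MmB^2$.

\section{\label{sec:app}Appendix}

A receiver may cover an interval shorter than its own, or stay idle. The probability that a point is covered is upper semicontinuous in the point. So it suffices to prove lower bounds outside a finite set, and we may use half-open intervals to do so.

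\subsection{Proof of Theorem~\ref{th1}: the upper bound and case (d)}

The choice $w=\alpha$ gives $\rho\le s$. Now let $w$ be optimal in (\ref{LP}). Choose $\beta=(1+\epsilon)\alpha$ with $\epsilon>0$ so small that $k\cdot\beta\le1$ for each of the finitely many $k\in\mathbb{Z}^m_{\ge0}$ that are not patterns. Put
$$H(t)=\min\big\{1,\ \min\{k\cdot w:\ k\in\mathbb{Z}^m_{\ge0},\ k\cdot\beta>t\}\big\}.$$
This is a nondecreasing right-continuous step function, with $H(t)=0$ for $t<0$ and $H(1)=1$. Let the Invader use it as his distribution function.

Adding one to $k_i$ shows that $H(t+\beta_i)\le H(t)+w_i$. A closed interval of length $\alpha_i$ lies in some $(t,t+\beta_i]$, so it has mass at most $w_i$. Hence the Invader is detected with probability at most $\rho$. It remains to prove $P\ge\rho$ in each case.

In case (d), let $N=\lceil1/A\rceil\ge m$. The choice $w_i=1/N$ gives $\rho\le m/N$. The Scanner attains $m/N$ by covering $m$ of $N$ equal cells, chosen uniformly at random. \cqfd

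\subsection{Proof of Theorem~\ref{th1}(a)}

Group the receivers by width into types $j=1,\dots,n$, with $m_j$ receivers of type $j$. Summing within each type turns an optimal solution of (\ref{LP}) into a solution of the $n$ constraints
$$\sum\nolimits_r\lambda_rk_{rj}\le m_j,$$
where $k_{rj}$ is the number of intervals of type $j$ in pattern $r$. Pass to a basic optimal solution of this smaller program. It uses at most $n$ patterns, and $\rho\le\sum_r\lambda_r\le s<1$. Shrink the intervals of each pattern by a common factor so that their lengths sum to one, and call them \emph{tiles}.

\emph{Choosing the tiles.} We use systematic sampling \cite{Madow}. Let $\phi_1,\dots,\phi_n$ be independent and uniform on $[0,1)$. Put $z_{rj}=\sum_{r'<r}\lambda_{r'}k_{r'j}$, and let $\phi_{rj}$ be the fractional part of $\phi_j-z_{rj}$. Give the tiles of type $j$ in pattern $r$ the \emph{keys}
$$(l+\phi_{rj})/k_{rj},\qquad 0\le l<k_{rj}.$$
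Almost surely the keys within a pattern are distinct.

Call a tile of pattern $r$ \emph{active} if its key is less than $\lambda_r$. The active tiles of type $j$ in pattern $r$ correspond to the points of $\phi_j+\mathbb{Z}$ in $[z_{rj},z_{rj}+\lambda_rk_{rj})$. As $r$ varies, these are disjoint subintervals of $[0,m_j)$. So at most $m_j$ tiles of type $j$ are active, and each can be given its own receiver.

\emph{Placing the tiles.} Let $\Lambda_r$ be the total length of the active tiles of pattern $r$, so that $\sum_r\Lambda_r\le s$. Let $u$ be uniform on the circle $\mathbb{R}/\mathbb{Z}$ and independent of the keys, and put
$$u_r=u+\sum\nolimits_{r'<r}(\Lambda_{r'}+A).$$
For each $r$, lay all the tiles of pattern $r$ around the circle in order of their keys, starting at $u_r$. Then rotate this tiling forward by the least amount that brings a tile endpoint to $0$. This amount is less than $A$.

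The active tiles of pattern $r$ now lie in the arc $[u_r,u_r+\Lambda_r+A)$. These arcs are disjoint because $s+nA\le1$. No tile has $0$ in its interior, so the active tiles are disjoint subintervals of $[0,1]$. The Scanner covers them.

\emph{Detection probability.} Fix $r$. The $\phi_{rj}$ are independent and uniform. So the joint law of the key sets of the different types is invariant under adding a common constant modulo one, and this operation preserves the cyclic order of the tiles. Given the keys, $u_r$ is uniform, so the initial tiling is a uniformly random rotation of the tiles in that cyclic order.

Consequently the law of the tiling, labeled by its keys, is invariant under adding a constant to all labels. The final rotation ignores the labels and so preserves this invariance. The key of the tile containing a given point is therefore uniform, and that tile is active with probability $\lambda_r$. By disjointness, the point is covered with probability $\sum_r\lambda_r\ge\rho$. \cqfd

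\subsection{Proof of Theorem~\ref{th1}(b)}

We use the following \emph{coupling principle}. Let $X$ and $Y$ take finitely many values, some pairs of which are in conflict. Suppose that each value of $Y$ conflicts with $X$ with probability at most $p_1$, that each value of $X$ conflicts with $Y$ with probability at most $p_2$, and that $p_1+p_2\le1$. Then $X$ and $Y$ have a coupling with no conflict.

Indeed, by the supply--demand theorem \cite{Gale}, such a coupling exists if $\Pr(X\in\mathcal X)+\Pr(Y\in\mathcal Y)\le1$ whenever all pairs in $\mathcal X\times\mathcal Y$ conflict. This is clear if one set is empty. Otherwise the two terms are at most $p_1$ and $p_2$.

\emph{Step 1: a random layout of each pattern.} Take an optimal $\lambda$ supported on minimal patterns. A pattern $k$ has $k_i$ tiles of length $\alpha_i$, which belong to receiver $i$; this time we do not shrink them. List the tiles of each pattern in nondecreasing order of length. For a tile $\omega$, let $\ell_\omega$ be its length, $\lambda_\omega$ the weight of its pattern, and $d_\omega$ the total length of the tiles before it. Minimality gives $d_\omega<1$. The weights of the tiles of any one receiver sum to at most one.

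Draw $p$ uniformly from $[3/8,5/8]$ and stack the tiles of a pattern, in order, on two piles. Tile $\omega$ goes on the first pile if that pile has height at most $pd_\omega$, and on the second otherwise. Let $I_\omega$ be the half-open interval of heights that it occupies.

Consider the height of the first pile minus $p$ times the total height. Each tile moves this difference toward zero, and possibly past zero, by at most its own length. The lengths are nondecreasing, so the difference has absolute value at most $\ell_\omega$ just before $\omega$ is stacked. Therefore
\begin{equation}\label{pile}
I_\omega\subseteq[p'd_\omega-\ell_\omega,\ p'd_\omega+\ell_\omega],
\end{equation}
with $p'=p$ on the first pile and $p'=1-p$ on the second. Both $p$ and $1-p$ have density $4$. So for $d_\omega>0$ and any fixed interval $I$,
\begin{equation}\label{spread}
\Pr(I_\omega\cap I\ne\emptyset)\le8(|I|+2\ell_\omega)/d_\omega.
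\end{equation}

Put $g(t)=\sum_\omega\lambda_\omega\Pr(t\in I_\omega)$, summed over the tiles of all patterns. Each pattern has two piles, whose heights sum to at least one. Hence
\begin{equation}\label{load}
g(t)\le2\rho,\qquad g(t)+g(1-t)\ge2\rho,
\end{equation}
the first for all $t$ and the second for all but finitely many $t\in[0,1]$.

Call $\omega$ \emph{early} if $d_\omega<500\ell_\omega$, and \emph{late} otherwise. By (\ref{pile}) and $\ell_\omega\le10^{-3}$,
\begin{equation}\label{zones}
\begin{aligned}
I_\omega&\subseteq[0,1/3)&&\text{if $\omega$ is early},\\
I_\omega&\subseteq(d_\omega/3,2d_\omega/3)&&\text{if $\omega$ is late}.
\end{aligned}
\end{equation}
A pattern has at most $500$ early tiles of receiver $i$. So the total weight $\pi_i$ of the early tiles of receiver $i$ is at most $500\rho\le1/2$.

\emph{Step 2: early tiles.} Let receiver $i$ select each of its early tiles $\omega$ with probability $\lambda_\omega$, together with an interval distributed as $I_\omega$. With probability $1-\pi_i$ it selects nothing. We couple these selections so that the intervals are disjoint, adding the receivers in nonincreasing order of length.

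A fixed configuration of the previous receivers conflicts with the new one with probability at most $\pi_i\le1/2$. A previous interval is at least as long as a new one, so it can meet it only by containing one of its two endpoints. By (\ref{load}), a fixed new interval is met with probability at most $4\rho\le1/2$. The coupling principle applies.

\emph{Step 3: selecting late tiles.} Give a late tile of receiver $i$ the mass $z_\omega=\lambda_\omega/(1-\pi_i)\le2\lambda_\omega$. The masses of each receiver sum to at most one. Put $\sigma_\omega=\ell_\omega/d_\omega\le0.002$.

Divide the late tiles into classes according to the dyadic interval $[D,2D)$ that contains $d_\omega$. Within one pattern and one class, the tiles other than the last have total length at most $D$. So in each class
$$\sum z_\omega\sigma_\omega\le2\rho\cdot1.002\le0.002004.$$

We round as Shmoys and Tardos do \cite{ST}. Sort each class by nonincreasing $\sigma_\omega$ and pour its masses into successive bins of capacity one, splitting a mass when necessary. This defines a fractional matching in a bipartite multigraph of receivers and bins, whose edges are the pieces of the tiles. The bipartite matching polytope is integral, so there is a random matching with these edge probabilities. In it each receiver selects at most one tile, and $\omega$ is selected with probability $z_\omega$.

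A tile selected from any bin but the first has $\sigma_\omega$ at most the average over the preceding bin, which is full. Hence the selected tiles of each class always satisfy
\begin{equation}\label{class}
\sum\sigma_\omega\le0.002+0.002004<1/240.
\end{equation}

\emph{Step 4: placing late tiles.} Fix the selection of Step 3. We couple intervals with the laws of the selected $I_\omega$ so that they are disjoint, again in nonincreasing order of length.

By (\ref{zones}), a new tile $\omega$ can meet a previous tile $\omega'$ only if $1/2<d_{\omega'}/d_\omega<2$. Such tiles lie in three classes, so their $\sigma_{\omega'}$ sum to at most $1/80$ by (\ref{class}). We apply (\ref{spread}) twice, using $\ell_\omega\le\ell_{\omega'}$. A fixed position of $\omega$ is met by a previous tile with probability at most
$$\sum24\ell_{\omega'}/d_{\omega'}\le24/80.$$
Fixed positions of the previous tiles are met by $I_\omega$ with probability at most
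$$\sum24\ell_{\omega'}/d_\omega\le48/80.$$
The two bounds sum to less than one, so the coupling principle applies.

\emph{Step 5: the strategy.} Run Step 2 independently of Steps 3 and 4. A receiver covers its early interval if it has one. Otherwise it covers the image of its late interval, if any, under $t\mapsto1-t$. By (\ref{zones}) the early intervals lie in $[0,1/3)$ and the reflected late ones in $(1/3,1)$. So all the intervals are disjoint.

Every tile $\omega$ is used with probability $\lambda_\omega$, since $(1-\pi_i)z_\omega=\lambda_\omega$ for late tiles. When it is used, its position before reflection has the law of $I_\omega$. Finally, reflect the whole placement with probability $1/2$. A point $t$ is then covered with probability $(g(t)+g(1-t))/2$, and (\ref{load}) completes the proof. \cqfd

\subsection{Proof of Theorem~\ref{th1}(c)}

Fix $\nu$ in (\ref{minimax}) and write $f=f(\nu)$. We find a feasible $w$ in (\ref{LP}) with $w_1+w_2=f$, which gives $f\ge\rho$.

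Let $N_i=\lceil1/\alpha_i\rceil$, numbered so that $3\le N_1\le N_2$. Let $Q_i$ be the largest mass of a closed interval of length $\alpha_i$. Clearly $Q_i\ge1/N_i$ and $f\le Q_1+Q_2$.

We first show that $f\ge1/N_1+1/N_2$. It suffices to couple a uniform cell of the partition of $[0,1]$ into $N_1$ equal cells with a uniform cell of the partition into $N_2$ equal cells, so that their interiors are disjoint. If $1/N_1+1/N_2\le1/2$, take the cells containing $u$ and $u+1/2$ modulo one, with $u$ uniform.

Otherwise $N_1=3$ and $N_2\le5$. Pair the middle third with each end cell of the second partition with probability $1/6$. Pair the remaining probability of the cells left of the center with the last third, and that of the cells right of the center with the first third. Share a central cell equally between these two. By symmetry each third has probability $1/3$.

Next we show that every pattern with $k_1\ge1$ satisfies
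\begin{equation}\label{contract}
k_1Q_1+k_2(f-Q_1)\ge1.
\end{equation}
Take a closed interval $I\subseteq[0,1]$ of length $\alpha_1$ and mass $Q_1$. Discard its mass and collapse it to a point. Consider a closed interval of length $\alpha_i$ in the collapsed segment. Its preimage either has length $\alpha_i$ and misses $I$, or has length $\alpha_1+\alpha_i$ and contains $I$. In both cases the union of the preimage with $I$ is covered by two intervals of lengths $\alpha_1$ and $\alpha_i$.

So the interval carries remaining mass at most $Q_1$ if $i=1$, and at most $f-Q_1$ if $i=2$. The collapsed segment has mass $1-Q_1$. It is covered by $k_1-1$ intervals of the first kind and $k_2$ of the second, which proves (\ref{contract}). In the same way, $k_1(f-Q_2)+k_2Q_2\ge1$ if $k_2\ge1$.

The bounds on $Q_i$ and $f$ show that we can choose
$$w_1\in[f-Q_2,\ Q_1]\cap[1/N_1,\ f-1/N_2].$$
Put $w_2=f-w_1$. If a pattern has $k_1,k_2\ge1$, then $k\cdot w\ge1$ holds at both ends of the first interval, and hence at $w_1$. If it uses only receiver $i$, then $k_i\ge N_i$ and $w_i\ge1/N_i$. So $w$ is feasible. \cqfd

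\subsection{Proof of Theorem~\ref{th2}}

Put $g=1-(m-1)A\in(0,A]$. The Scanner chooses one of the $m$ disjoint gaps $(lA,lA+g)$, $0\le l<m$, uniformly at random and covers the rest of $(0,1)$ with the first $m-1$ receivers. The last receiver covers a random one of the $j$ equal parts of the gap. A point is missed with probability at most $(1-1/j)/m$, which gives the lower bound.

For the upper bound we may assume $j\ge2$. The Invader chooses uniformly among the points
$$p_{l,i}=l(A+\epsilon)+i(\alpha_m+\epsilon),\quad0\le l<m,\ \ 0\le i<j.$$
Since $(j-1)\alpha_m<g\le A$, for small $\epsilon>0$ they lie in $[0,1]$ in lexicographic order. A \emph{chain} is a set of $m$ points at mutual distances greater than $A$. The first $m-1$ receivers miss a point of every chain. So it suffices to find $j-1$ disjoint chains that avoid the last receiver.

The sets $\{p_{0,i},\dots,p_{m-1,i}\}$ are $j$ disjoint chains. This settles the case where the last receiver covers at most one point. Otherwise it covers exactly two points, $p_{l-1,j-1}$ and $p_{l,0}$ for some $l$. Then take the chains with $0<i<j-1$ together with
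$$\{p_{0,0},\dots,p_{l-1,0},\ p_{l,j-1},\dots,p_{m-1,j-1}\}.$$
\cqfd

\subsection{Proof of Theorem~\ref{th3}}

The first inequality is $P\le s$. Write $J=J(\xi)$, $\delta=(b+c)2^{-J}$ and
$$\tau=\frac{1-y+\delta}{m(\xi+y)}\ge1.$$
Since $S-1/\tau=S\delta/(1-y+\delta)\le\eta(\xi)$, it suffices to show $P\ge1/\tau$. For $J=0$ this follows from Theorem~\ref{th1}(d) and $\lceil1/A\rceil\le1/A+1$.

Let $J\ge1$. There are at most $2J+3$ distinct widths, so $P=\rho$ by (\ref{J}) and Theorem~\ref{th1}(a). We construct a random pattern $K$ with $\E K_i=\tau$ for all $i$. Then $\lambda_k=\Pr(K=k)/\tau$ is feasible in (\ref{LP}), and $\rho\ge1/\tau$.

Put $\ell_i=x_i(\xi)+y\le b+c$. The point $(\tau,\dots,\tau)$ lies in the polytope
$$\{z\in[\lfloor\tau\rfloor,\lfloor\tau\rfloor+1]^m:\ z\cdot\ell=1-y+\delta\},$$
so it is the mean of a random vertex. A vertex has at most one fractional coordinate. Round that coordinate at random to an adjacent integer, preserving its mean. This gives an integer vector $K$ with $K_i\ge1$ and $\E K_i=\tau$. Its error $e=K\cdot\ell-(1-y+\delta)$ satisfies $\E e=0$ and $|e|\le b+c$.

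We correct $K$ at the levels $j=0,\dots,J$ in turn. The two widths of a pair at level $j$ differ by $D_j=2^{1-j}\Delta$. Suppose that $\E e=0$ and that $|e|/D_j$ is at most the number of pairs at level $j$. This holds for $j=0$ by the choice of $h$.

Round $e/D_j$ at random to an adjacent integer $Z$, preserving its conditional mean. Choose $|Z|$ pairs of level $j$ uniformly at random. In each of them move one unit of $K$ from the wider receiver to the narrower if $Z>0$, and the other way if $Z<0$. Since $\E Z=0$, all the means $\E K_i$ are unchanged. The new error $e-ZD_j$ has mean zero and absolute value at most $D_j=2D_{j+1}$, so the process continues.

Each coordinate changes by at most one in total, so $K\ge0$. At the end $|e|\le D_J\le\delta$. Thus $K\cdot\ell\ge1-y$, and $K$ is a pattern. \cqfd

\subsection{Proof of Theorem~\ref{th4}}

For $W\in\{U,V\}$ we have
$$(F+Wy)\frac{\xi+y}{1-y}=(F+W)\Big(\frac{1+\xi}{1-y}-1\Big)-W(\xi+y).$$
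So the payoffs of the smooth game are
\begin{equation}\label{zs}
\begin{split}
\tilde v^E_S(\xi,y)&=qm(F+V)\Phi(\xi,y)+g_S(y),\\
\tilde v_I(\xi,y)&=-m(F+U)\Phi(\xi,y)+g_I(\xi),
\end{split}
\end{equation}
for some functions $g_S$ and $g_I$ that do not affect best responses. Thus the game is strategically zero-sum in the sense of \cite{MV}.

The function $\Phi$ is affine in $\xi$ with slope $1/(1-y)-\kappa$. It is strictly convex in $y$, with $\Phi_y=(1+\xi)/(1-y)^2-T$. This gives the best responses and cases $i_1$ and $i_2$.

In case $i_3$ we have $\kappa>0$ and $\BR_I(b)<1-1/\kappa<\BR_I(a)$, so $T>0$. By continuity, $\BR_I(\xi_*)=1-1/\kappa\in(a,c)$ for some $\xi_*\in(a,b)$. Then $L(\xi_*)=1-1/\kappa$, which gives $\xi_*=T/\kappa^2-1$. Against $y_*=1-1/\kappa$ the Scanner is indifferent. \cqfd

\subsection{Proof of Theorem~\ref{th5}}

Put $G(x,y)=S(\bar x,y)-P(x,y)\ge0$. Then
\begin{equation}\label{gap}
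\begin{split}
v_I&=\tilde v_I+(F+Uy)G(x,y),\\
v_S^E&=\tilde v_S^E-q(F+Vy)G(x,y)\\
&\qquad-(1-q)(F+Va)G(x,a).
\end{split}
\end{equation}

(a) Let $x^*=x(\xi_*)$ and $\eta_*=\eta(\xi_*)$. By (\ref{gap}) and Theorems~\ref{th3} and~\ref{th4}, for all $x$ and $y$,
\begin{align*}
v^E_S(x,y_*)&\le\tilde v^E_S(\xi_*,y_*)\le v^E_S(x^*,y_*)+M\eta_*,\\
v_I(x^*,y)&\le\tilde v_I(\xi_*,y_*)+M\eta_*\le v_I(x^*,y_*)+M\eta_*.
\end{align*}

(b) Take a finite set $\mathcal Y\subset[a,c]$ such that each $y\in[a,c]$ has some $y'\in\mathcal Y$ with $0\le y-y'\le\varepsilon/U$. Since $P$ is nondecreasing, $v_I(x,y)\le v_I(x,y')+\varepsilon$ for all $x$.

The vectors $(v_S^E(x,y))_{y\in\mathcal Y}$ form a bounded set. So the vectors from some finite set $\mathcal X$ of strategies approximate all of them within $\varepsilon$ in each coordinate. A Nash equilibrium of the finite game on $\mathcal X\times\mathcal Y$ is an $\varepsilon$-equilibrium of the whole game.

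(c) The strategies are independent and $\Phi$ is affine in its first argument, so $\E\Phi(\bar x,y)=\E\Phi(\xi,y)$. Write $G=G(x,y)$. By (\ref{zs}), (\ref{gap}) and Theorem~\ref{th3}, the Scanner's deviation to $x(\xi')$ gives
\begin{multline}\label{devS}
m(F+V)\E[\Phi(\xi',y)-\Phi(\xi,y)]\\
+\E[(F+Vy)G]\le(\varepsilon+M\eta(\xi'))/q.
\end{multline}
The Invader's deviation to $y'$ gives
\begin{multline}\label{devI}
m(F+U)[\E\Phi(\xi,y)-\Phi(\xi,y')]\\
\le\varepsilon+\E[(F+Uy)G].
\end{multline}
Put $\Gamma=\E\Phi(\xi_*,y)-\min_{y'}\Phi(\xi,y')$. Combining (\ref{devS}) for $\xi'=\xi_*$ with (\ref{devI}), we obtain
\begin{multline*}
m\Gamma\le\frac{\varepsilon+M\eta_*}{q(F+V)}+\frac{\varepsilon}{F+U}\\
+\E\left[\left(\frac{F+Uy}{F+U}-\frac{F+Vy}{F+V}\right)G\right].
\end{multline*}
The ratio $(F+Wy)/(F+W)$ is nonincreasing in $W$, so the last term is nonpositive if $U\ge V$. If $U<V$, it is at most $\E[(F+Vy)G]/U$. By (\ref{devS}) for $\xi'=\xi$, this is at most $(\varepsilon+M\eta(\xi))/(qU)$. In both cases $\Gamma$ is at most the right side of (\ref{loc}).

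It remains to bound $\Gamma$ from below. Condition (\ref{standing}) gives $b+2c\le1$, so
$$2\le\Phi_{yy}=2(1+\xi)/(1-y)^3\le16$$
on $[a,b]\times[a,c]$. Let $\Phi_*=\Phi(\xi_*,y_*)$. Since $y_*$ minimizes $\Phi(\xi_*,\cdot)$ on $[a,c]$, we have $\Phi(\xi_*,y)\ge\Phi_*+(y-y_*)^2$. So it suffices to find $y'$ with $\Phi(\xi,y')\le\Phi_*-\psi(\xi)$.

In cases $i_1$ and $i_2$ take $y'=y_*$. In case $i_3$ put $d=\xi-\xi_*$. Then $\Phi(\xi,y_*)=\Phi_*$ and $\Phi_y(\xi,y_*)=\kappa^2d$, with $\kappa>1$. The point $y'=y_*-\theta d$ lies in $[a,c]$, and Taylor's formula gives
$$\Phi(\xi,y')\le\Phi_*-\theta d^2+8\theta^2d^2\le\Phi_*-\theta d^2/2.$$
\cqfd

\subsection{Proof of Theorem~\ref{th6}}

We have $mB\to b_0+c_0<1$, so (\ref{standing}) holds for large $m$. Also
$$\kappa=1+\frac{R_0}m+O(m^{-2}),\quad T=1+\frac{X_0+2R_0}m+O(m^{-2}).$$
Hence $m(T/\kappa^2-1)=X_0+O(1/m)$ and $m(1-1/\kappa)=R_0+O(1/m)$. For large $m$ the pair in row $i_3$ is therefore interior. Since $L$ is strictly decreasing, $\BR_I(b)<1-1/\kappa<\BR_I(a)$, so that row applies. Moreover, $M$ is constant and $\theta$ is bounded away from zero.

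Fix a closed interval $\mathcal I\subset(a_0,b_0)$ with $X_0$ in its interior. For $m\xi'\in\mathcal I$ the corresponding number $h$ is bounded. So by (\ref{J}) there is $\gamma>0$ such that, for large $m$,
\begin{equation}\label{exp}
\eta(\xi')\le2^{-\gamma m}/m\quad\text{whenever }m\xi'\in\mathcal I.
\end{equation}
This applies to $\xi_*$. Theorem~\ref{th5}(a) now shows that $(x(\xi_*),y_*)$ is a $2^{-\gamma m}$-equilibrium for large $m$.

Let $\Sigma$ be the left side of the asserted inequality. Multiplying (\ref{loc}) by $m^2$ gives $\Sigma\le C_1(\varepsilon+\hat\eta)$, with $C_1$ independent of $m$ and $\varepsilon$. We always have $\hat\eta\le1/m$. So there is $\varepsilon_0>0$ such that $m\E\bar x\in\mathcal I$ whenever $\varepsilon\le\varepsilon_0$ and $m$ is large. In that case (\ref{exp}) gives $\hat\eta\le2^{-\gamma m}$, and the inequality follows. For $\varepsilon>\varepsilon_0$ it holds after enlarging $C$, because $\Sigma\le b_0^2+c_0^2$. \cqfd

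\end{document}
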